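# Exact approximation error of Fourier neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fourier neural network (FNN) with $n$ neurons approximates a function of finite Fourier mass $C_f$ with squared error $O(1/n)$ under every input distribution. This paper finds the true error of an individual function, with no bound on frequencies or weights. Under the least favorable distribution, the squared error of cosine networks on a continuous function vanishing at infinity is asymptotic to $C_f^2/(2n)$. For such functions, finite Fourier mass is necessary for the rate $O(1/n)$, for Silvescu's network as well. Under a fixed density with tails of order $|x|^{-p}$, every nonzero Schwartz function has squared error asymptotic to a multiple of $n^{-p/d}$. We identify this multiple and the limiting distribution of the optimal frequencies. The universal constant in this law is evaluated in dimension 1 and, for positive weights, in dimensions 8 and 24.

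**KEYWORDS**

approximation error, exact asymptotics, Fourier, lattices, neural networks

## 1 | INTRODUCTION

Approximation theorems for neural networks usually give an upper bound on a class of functions. A matching lower bound shows that some member of the class is hard, but it does not give the number of neurons that a particular function needs.

This gap is visible in the work of Zhumekenov, Takhanov, Castro and Assylbekov [1] on Silvescu's network [2]. They bounded the squared error by $4^{d-1}C_f^2/n$ for every probability measure on a bounded subset of $\mathbb R^d$. They then looked for functions to which the bound applies, compared it with experiments on Gaussians, and asked for lower bounds.

We determine the error function by function. Theorem 1 treats the least favorable measure. For functions vanishing at infinity, it shows that the hypothesis of Reference [1] is necessary and that $C_f$ gives the exact asymptotic constant for cosine networks. Theorem 2 treats a fixed measure with power tails, such as a Student distribution. It gives the exact asymptotic error and describes where an optimal network places its frequencies. Theorem 3 evaluates the constant in this law in special dimensions. The paper ends with examples, including a closed formula for the error of a Gaussian at every width.

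## 2 | OVERVIEW

### 2.1 | General model

We consider three classes of networks with $n$ neurons:

$$
\begin{aligned}
\text{cosine:}\quad & g(x)=\sum_{k=1}^n c_k\cos(w_k\cdot x+b_k),\\
\text{Silvescu:}\quad & g(x)=\sum_{k=1}^n c_k\prod_{j=1}^d\cos(w_{kj}x_j+b_{kj}),\\
\text{positive:}\quad & g(x)=\sum_{k=1}^n c_k\cos(w_k\cdot x),\qquad c_k\ge0 .
\end{aligned}
$$

Apart from the last sign condition, all parameters are arbitrary real numbers. The networks of Tan, Zuo and Cai, and Liu reviewed in Reference [1] are cosine networks. Positive networks are the kernel approximations given by Fourier feature maps [3].

For each class put

$$
E_n(f,\mu)=\inf_g\|f-g\|_{L_2(\mu)},\qquad E_n(f)=\sup_\mu E_n(f,\mu),
$$

where the supremum is over all compactly supported probability measures. Superscripts $\cos$ and $\mathrm{Silv}$ indicate the class when needed.

### 2.2 | Existing results

The bound $E_n^{\cos}(f)^2\le C_f^2/n$ comes from the arguments of Maurey, Jones [4] and Barron [5]. Makovoz [6] refined the sampling by stratification. Siegel and Xu [7] obtained optimal orders for cosine networks on spectral Barron classes under Lebesgue measure. Their lower bounds concern the worst function of a class.

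For a fixed measure, choosing frequencies is a quadrature problem. For a Student distribution it is weighted quadrature in a Sobolev space. Exact asymptotics in one dimension go back to Sacks and Ylvisaker [8]; see Ritter [9] for later work. In several dimensions, Sobolev [10] related lattice rules to the Epstein zeta function, and Stein [11] analyzed designs that are locally lattices of varying density. We know of no earlier proof that the asymptotic constant over *all* nodes and weights exists in every dimension and for every real smoothness. Theorem 2 provides one. Its form is modeled on Zador's theorem in quantization [12].

### 2.3 | Discussion

Several tools are borrowed. Lemma 1 compares the trace norm of a translation kernel with its rank. Related arguments appear for Toeplitz operators [13], in communication complexity [14], and recently for ridge networks [15]. Lemma 5 develops the locally periodic construction of Reference [11]. Theorem 3 uses Blaschke products, a classical device in optimal recovery, and the Cohn–Kumar method [16] with the auxiliary functions of Cohn, Kumar, Miller, Radchenko and Viazovska [17].

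The central step is Lemma 6. An optimal network may have colliding frequencies and very large weights. We show that each small window of its spectrum can nevertheless be turned into a periodic quadrature rule with asymptotically no loss.

## 3 | MAIN RESULTS

### 3.1 | Proposition

For a measure or function $\nu$ write $\check\nu(x)=\int e^{iw\cdot x}\nu(dw)$, so that $\|\check u\|_2^2=(2\pi)^d\|u\|_2^2$. Let $\Gamma$ consist of the real functions $f=\check\nu$ with $\nu$ a finite complex measure. Let $C_f$ be the total variation of $\nu$, and put $C_f=\infty$ for $f\notin\Gamma$. Let $C_0$ be the space of real continuous functions vanishing at infinity, and define

$$
\omega_r(f)=\inf_{h\in\Gamma}\max\left\{\|f-h\|_\infty,\ \frac{C_h}{\sqrt r}\right\}.
$$

**Theorem 1.** *Let $f\in C_0$. For all $n\ge1$ and $d\ge1$,*

$$
\omega_{2n}(f)\le E_n^{\cos}(f)\le\sqrt3\,\omega_{2n}(f). \tag{1}
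$$

*Moreover, whether or not $C_f$ is finite,*

$$
\lim_{n\to\infty} nE_n^{\cos}(f)^2=\frac{C_f^2}{2},\qquad
\liminf_{n\to\infty} nE_n^{\mathrm{Silv}}(f)^2\ge\frac{C_f^2}{2^d}. \tag{2}
$$

*For each of these two classes, $E_n(f)^2=O(1/n)$ if and only if $f\in\Gamma$.*

Next, fix a probability measure $\mu$ whose density $\rho$ satisfies, for some $p>d$,

$$
0<c_1\le(1+|x|)^p\rho(x)\le c_2,\qquad \lim_{|x|\to\infty}|x|^p\rho(x)=A. \tag{3}
$$

The Student distribution with $p-d$ degrees of freedom is an example. Put $\tau=2d/(d+p)$.

In all three classes a neuron has the form $\sum_{s\in G}T_se^{i(sw)\cdot x}$. Here $G$ is a group of coordinate sign changes, and the coefficient $T$ lies in a cone $\mathcal C\subset\mathbb C^G$:

| Class | $G$ | $\mathcal C$ |
|---|---|---|
| cosine | $\{\pm\mathrm{Id}\}$ | $\{(z,\bar z):z\in\mathbb C\}$ |
| Silvescu | $\{\pm1\}^d$ | $\{(ce^{is\cdot b})_s:c\in\mathbb R,\ b\in\mathbb R^d\}$ |
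| positive | $\{\pm\mathrm{Id}\}$ | $\{(c,c):c\ge0\}$ |

We use the norm $|T|^2=|G|^{-1}\sum_s|T_s|^2$. Let $H$ be the set of finite sums of elements of $\mathcal C$. For positive networks $H=\mathcal C$. Otherwise $H=\{T:T_{-s}=\overline{T_s}\}$; in Silvescu's case the choices $b\in\{0,\pi/2\}^d$ give a real basis. In every case, an element of $H$ is a sum of at most $|G|$ elements of $\mathcal C$.

A *rule with $N$ nodes* is a measure $\sigma=\sum_{j=1}^NT_j\delta_{t_j}$ on $\mathbb R^d/\mathbb Z^d$ with $T_j\in\mathcal C$. Nodes may repeat. For any measure $\sigma$ on this torus put

$$
\hat\sigma(k)=\int e^{2\pi ik\cdot t}\sigma(dt),\qquad
\mathcal E(\sigma)=\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{|\hat\sigma(k)|^2}{|k|^p}.
$$

For $T\in H$ define

$$
q(T)=\inf\{N^{p/d}\mathcal E(\sigma):\ N\ge1,\ \sigma\text{ a rule with }N\text{ nodes},\ \hat\sigma(0)=T\}. \tag{4}
$$

Let $Q$ be the same infimum for real scalar weights of sum one, and $Q_+$ the infimum for nonnegative weights of sum one. These two numbers depend only on $d$ and $p$.

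**Theorem 2.** *Let $\mu$ satisfy (3), and let $f=\check\phi$ be a nonzero real Schwartz function. For positive networks assume $\phi\ge0$. Put $\Phi(w)=(\phi(sw))_{s\in G}$. For each of the three classes,*

$$
\lim_{n\to\infty}(|G|n)^{p/d}E_n(f,\mu)^2
=A(2\pi)^{d-p}\left(\int_{\mathbb R^d}q(\Phi(w))^{\tau/2}dw\right)^{2/\tau}, \tag{5}
$$

*and this limit is positive and finite. For every sequence of networks attaining it, the empirical distribution of the points $sw_k$, $s\in G$, $k\le n$, converges weakly to the probability density proportional to $q(\Phi)^{\tau/2}$.*

*In particular, the optimal frequencies of a cosine network have density proportional to $|\phi|^\tau$, and*

$$
E_n^{\cos}(f,\mu)^2\sim A(2\pi)^{d-p}\,Q\,\|\phi\|_{L_\tau}^2\,(2n)^{-p/d}. \tag{6}
$$

*The same holds for positive networks with $Q_+$ in place of $Q$.*

For a lattice $\Lambda$ of covolume one, write $\zeta_\Lambda(p)=\sum_{x\in\Lambda\setminus\{0\}}|x|^{-p}$.

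**Theorem 3.** *For every such lattice and every $p>d$, we have $Q\le Q_+\le\zeta_\Lambda(p)$. If $d=1$, then $Q=Q_+=2\zeta(p)$. If $d=8$ or $d=24$, then $Q_+=\zeta_\Lambda(p)$, where $\Lambda$ is the $E_8$ lattice or the Leech lattice, respectively.*

### 3.2 | Proof for the least favorable measure

Let $\kappa_L(x)=\prod_j(1-|x_j|/L)_+$. The measure $\lambda_L=L^{-d}\kappa_L\,dx$ is the law of the difference of two independent uniform points of $[0,L]^d$. A network with $n$ neurons is a combination of at most $r=|G|n$ exponentials.

**Lemma 1.** *Every such network satisfies $C_{\kappa_Lg}\le\sqrt r\,\|g\|_{L_2(\lambda_L)}$.*

*Proof* Give $[0,L]^d$ its uniform probability measure. On this cube the kernel $g(y'-y)$ has rank at most $r$ and Hilbert–Schmidt norm $\|g\|_{L_2(\lambda_L)}$. Write its singular value decomposition as $\sum_{j\le r}a_ju_j(y')\overline{v_j(y)}$. The singular functions are exponential sums, so the decomposition holds pointwise. Extending them by zero gives

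$$
\kappa_L(x)g(x)=\sum_{j\le r}a_jL^{-d}\int u_j(y+x)\overline{v_j(y)}\,dy .
$$

By Plancherel and Cauchy–Schwarz, the function multiplying $a_j$ has Fourier mass at most one. Finally, $\sum a_j\le\sqrt r(\sum a_j^2)^{1/2}$. ■

**Lemma 2.** *Let $f$ be bounded and continuous, with $\|f\|_{L_2(\lambda_L)}\to0$ as $L\to\infty$. For every finite signed measure $\gamma$, of total variation $\|\gamma\|$,*

$$
\int f\,d\gamma\le E_n(f)\left(\|\gamma\|+\sqrt r\,\|\check\gamma\|_\infty\right).
$$

*Proof* By truncation we may assume that $\gamma$ has compact support. Normalize it so that $\|\gamma\|=t$ and $\sqrt r\|\check\gamma\|_\infty=1-t$. Then $\mu=|\gamma|+(1-t)\lambda_L$ is a compactly supported probability measure. For any network $g$, Lemma 1 and Cauchy–Schwarz give

$$
\begin{aligned}
\int\kappa_Lf\,d\gamma
&\le\int|f-g|\,d|\gamma|+\|\check\gamma\|_\infty C_{\kappa_Lg}\\
&\le\int|f-g|\,d|\gamma|+(1-t)\|g\|_{L_2(\lambda_L)}\\
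&\le\|f-g\|_{L_2(\mu)}+\|f\|_{L_2(\lambda_L)}.
\end{aligned}
$$

Take the infimum over $g$ and let $L\to\infty$. ■

*Proof of Theorem 1.* **Lower bounds.** Restrict $h$ in the definition of $\omega_r$ to $\Gamma\cap C_0$. This gives a seminorm on $C_0$ lying between $\omega_r$ and the uniform norm. By Hahn–Banach, there is a signed measure $\gamma$, dominated as a functional by this seminorm, with $\int f\,d\gamma\ge\omega_r(f)$.

Test $\gamma$ on $u+\sqrt r\,\kappa_L\cos(w\cdot x+b)$, where $u\in C_0$ and $\|u\|_\infty\le1$. Since $C_{\kappa_L}=1$, these functions have seminorm at most one. Letting $L\to\infty$ gives $\|\gamma\|+\sqrt r\|\check\gamma\|_\infty\le1$. Lemma 2 now yields $E_n(f)\ge\omega_r(f)$.

Suppose that $\sqrt r\,\omega_r(f)<C$ along a sequence $r\to\infty$. Then $f$ is a uniform limit of functions with Fourier mass at most $C$. Take a weak-* limit of their Fourier measures. Testing against Schwartz functions shows that it represents $f$, so $C_f\le C$. Hence $\liminf\sqrt r\,\omega_r(f)\ge C_f$, which proves both lower bounds in (2).

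**Upper bound in (1).** Write $h\in\Gamma$ as $\int\cos(w\cdot x+\theta(w))F(dw)$, where $e^{i\theta}F$ is the polar form of its Fourier measure. Sampling $n$ frequencies independently from $F/C_h$ gives a random network with mean $h(x)$ and variance at most $C_h^2/n$ at every $x$. By Fubini,

$$
E_n^{\cos}(f)^2\le\|f-h\|_\infty^2+C_h^2/n,
$$

and (1) follows.

**Upper bound in (2).** We may assume $C_f=1$. Let $\nu=e^{i\theta}F$ represent $f$. Then

$$
\int\cos^2(w\cdot x+\theta)\,dF=\frac12+\frac12\operatorname{Re}\int e^{2iw\cdot x}e^{i\theta}d\nu .
$$

The last integral tends to zero as $|x|\to\infty$. Indeed, $e^{i\theta}$ is an $L_1(F)$ limit of exponential sums, and for an exponential sum the integral is a combination of translates of $f(2x)$. Given $0<\eta<1/4$, choose $R$ so that the displayed expression is at most $1/2+\eta$ for $|x|>R$.

Partition the frequency space into Borel sets $A_0,\dots,A_J$ with $F(A_0)\le\eta$, so that on each of the other sets $\cos(w\cdot x+\theta(w))$ varies by at most $1/2$ whenever $|x|\le R$. Draw $n_j=\lceil nF(A_j)\rceil$ independent frequencies from $F$ conditioned on $A_j$, each with output weight $F(A_j)/n_j$.

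This network has at most $n+J+1$ neurons and mean $f$. Its variance is at most $(1/2+\eta)/n$ for $|x|>R$, and at most $(1/4+\eta)/n$ for $|x|\le R$. This proves (2).

In the last assertion, necessity follows from (2). Sufficiency follows from (1) for cosine networks, and from the bound $4^{d-1}C_f^2/n$ of Reference [1] for Silvescu networks. ■

### 3.3 | Proof for a fixed measure

Put $\alpha=p/(2d)$, so that $2/\tau=1+2\alpha$, and let $I=\int q(\Phi)^{\tau/2}$. Constants $C$ may depend on $d$, $p$ and $\rho$.

**Lemma 3.** *We have $Q>0$. The function $q$ is continuous on $H$, and $Q|T|^2\le q(T)\le C|T|^2$. For $T\in\mathcal C$, we have $q(T)=Q|T|^2$ in the cosine and Silvescu cases, and $q(T)=Q_+|T|^2$ in the positive case.*

*Proof* Take a scalar rule with $N$ nodes and mass one, and let $M=\lceil(2N)^{1/d}\rceil$. The matrix $(\hat\sigma(k-l))$, indexed by $k,l\in\{1,\dots,M\}^d$, has rank at most $N$ and trace $M^d$. Its squared Frobenius norm is therefore at least $M^{2d}/N\ge2M^d$. Each difference $k-l$ occurs at most $M^d$ times, so

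$$
\sum_{0<|k|_\infty<M}|\hat\sigma(k)|^2\ge1.
$$

Thus $\mathcal E(\sigma)\ge(\sqrt dM)^{-p}$, and $Q>0$.

Taking real parts of scalar weights does not increase $\mathcal E$, so complex weights give the same constant $Q$. Applying this to each component shows $q(T)\ge Q|T|^2$. Multiplying a scalar rule by $T\in\mathcal C$ gives equality in the first two cases. The positive case is the definition of $Q_+$. Placing at most $|G|$ coefficients with sum $T$ at a single point gives $q(T)\le C|T|^2$.

Now replace a rule by $m^d$ copies, contracted by the factor $m$ and tiling the torus, with weights divided by $m^d$. This preserves the mass and multiplies $\mathcal E$ by $m^{-p}$. So the infimum (4) is approached for all large $N$. Adding two rules with about $(1-\eta)N$ and $\eta N$ nodes gives

$$
\sqrt{q(T+T')}\le(1-\eta)^{-\alpha}\sqrt{q(T)}+C\eta^{-\alpha}|T'|,\qquad 0<\eta<1.
$$

When $H$ is a vector space, applying this in both directions proves continuity. In the positive case continuity follows from the explicit formula. ■

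For a Schwartz function $u$, put $[u]=\sup_x(1+|x|)^{p+d+1}|\check u(x)|$.

**Lemma 4.** *Let $u_1,\dots,u_J\in C_c^\infty$ have disjoint supports, and let $b_j$ be bounded sequences on $\mathbb Z^d$. Let $L_j$ be fixed positive multiples of $L$, and put*

$$
\Delta(x)=\sum_j\sum_{k\ne0}b_j(k)\check u_j(x-L_jk).
$$

*As $L\to\infty$,*

$$
\int|\Delta|^2d\mu=A(2\pi)^d\sum_j\frac{\|u_j\|_2^2}{L_j^p}\sum_{k\ne0}\frac{|b_j(k)|^2}{|k|^p}+o(L^{-p}).
$$

*If $J=1$, $|b_1|\le1$ and $L_1\ge1$, the integral is at most $C[u_1]^2L_1^{-p}$.*

*Proof* When all $L_j\ge1$, we have $\|\Delta\|_\infty\le C\sum_j[u_j]\|b_j\|_\infty$. Expanding one factor gives

$$
\int|\Delta|^2d\mu=\sum_j\sum_{k\ne0}b_j(k)\int\check u_j(x)\overline{\Delta(x+L_jk)}\rho(x+L_jk)\,dx .
$$

By (3), $\rho(x+y)\le C(1+|x|)^p|y|^{-p}$. Each integral is therefore at most $C[u_j]\|\Delta\|_\infty|L_jk|^{-p}$ in modulus. This proves the last assertion and allows passage to the limit term by term.

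For fixed $j$ and $k$, dominated convergence lets us replace $\rho(x+L_jk)$ by $A|L_jk|^{-p}$, with error $o(L^{-p})$. For $j'\ne j$, every translate of $\check u_{j'}$ is orthogonal to $\check u_j$. The inner products of $\check u_j$ with its nonzero $L_j\mathbb Z^d$ translates have absolute sum $o(1)$. The remaining term is $\overline{b_j(k)}\|\check u_j\|_2^2$, as required. ■

**Lemma 5.** *The upper limit of the left side of (5) is at most $A(2\pi)^{d-p}I^{2/\tau}$.*

*Proof* Write $S(f)=\limsup n^\alpha E_n(f,\mu)$. Dividing the neurons among three functions gives, for $0<\eta<1/2$,

$$
S(f_1+f_2+f_3)\le(1-2\eta)^{-\alpha}S(f_1)+\eta^{-\alpha}\bigl(S(f_2)+S(f_3)\bigr). \tag{7}
$$

**A rough bound.** Let $u$ be smooth and supported in $[-R,R]^d$, $R\ge1$, with $\check u$ real. In the positive case assume $u\ge0$. Poisson summation gives

$$
h^d\sum_{w\in h\mathbb Z^d}u(w)e^{iw\cdot x}=\sum_k\check u(x-2\pi k/h).
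$$

For $h\le1$, the left side is a network with at most $(6R/h)^d$ neurons. In Silvescu's case this uses that a cosine is a sum of $2^{d-1}$ products. Apply Lemma 4 with $h=6Rn^{-1/d}$, and use the zero network when $n<(6R)^d$. We obtain

$$
E_n(\check u,\mu)\le C[u]R^{p/2}(n+1)^{-\alpha}\quad(n\ge0),\qquad
S(\check u)\le CR^{p/2}\|u\|_2. \tag{8}
$$

**The tail.** Let $\beta$ be a smooth, radially nonincreasing cutoff, equal to one for $|w|\le1$ and to zero for $|w|\ge2$. Put $\beta_j(w)=\beta(2^{-j}w)$. The numbers $[(\beta_j-\beta_{j-1})\phi]$ decay faster than every power of $2^{-j}$. Give this piece $\lfloor2^{-j}n\rfloor$ neurons, and sum the first bound in (8) over $j>J$. It follows that

$$
S\bigl(((1-\beta_J)\phi)^\vee\bigr)\to0\qquad(J\to\infty). \tag{9}
$$

**The main part.** Fix $J$. Consider the open cubes of a fine grid $\ell\mathbb Z^d$ that meet the support of $\beta_J$. Choose one cube $U_j$ from each $G$-orbit; all the cubes $sU_j$ are disjoint. Let $T_j$ be a value of $\beta_J\Phi$ of least norm on $\overline{U_j}$. Take $u_j\in C_c^\infty(U_j)$ with $0\le u_j\le1$, close in $L_2$ to the indicator of $U_j$. Set

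$$
\phi_0(w)=\sum_j\sum_{s\in G}T_{j,s}u_j(sw).
$$

Then $\check\phi_0$ is real, and $\|\beta_J\phi-\phi_0\|_2$ can be made arbitrarily small. In the positive case $0\le\phi_0\le\beta_J\phi$. By continuity of $q$, for any $\varepsilon>0$ and a sufficiently fine grid we can choose numbers $q_j>q(T_j)$ with

$$
I_0:=|G|\sum_j|U_j|q_j^{\tau/2}\le I+\varepsilon .
$$

Choose rules $\sigma_j$ with $N_j$ nodes, mass $T_j$ and $N_j^{p/d}\mathcal E(\sigma_j)\le q_j$. Define $h_j$ by

$$
N_jh_j^{-d}=|G|n\,q_j^{\tau/2}/I_0 .
$$

For every atom $T\delta_t$ of $\sigma_j$ and every point $w=h_j(t+m)\in U_j$, $m\in\mathbb Z^d$, take the neuron with frequency $w$ and coefficient $h_j^du_j(w)T$. There are $(1+o(1))n$ such neurons. By Poisson summation their sum is

$$
\sum_j\sum_{s\in G}\sum_{k\in\mathbb Z^d}\hat\sigma_j(k)_s\,\check u_j(sx-2\pi k/h_j).
$$

The terms with $k=0$ give $\check\phi_0$. By Lemma 4, applied to the functions $u_j(s\,\cdot)$, the squared error is at most

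$$
(1+o(1))A(2\pi)^{d-p}|G|\sum_j|U_j|h_j^p\mathcal E(\sigma_j)
\le(1+o(1))A(2\pi)^{d-p}\frac{I_0^{2/\tau}}{(|G|n)^{p/d}}.
$$

Apply (7) to the decomposition $\phi=\phi_0+(\beta_J\phi-\phi_0)+(1-\beta_J)\phi$. First choose $\eta$ small. Then choose $J$ by (9), and finally $\phi_0$ by the second bound in (8). This proves the lemma. ■

**Lemma 6.** *Let $g_n$ be networks with $n$ neurons and errors $\varepsilon_n=\|f-g_n\|_{L_2(\mu)}=O(n^{-\alpha})$. With $N=|G|n$,*

$$
\liminf N^{p/d}\varepsilon_n^2\ge A(2\pi)^{d-p}I^{2/\tau}.
$$

*If $N^{p/d}\varepsilon_n^2$ converges to the right side, the frequencies have the limiting distribution stated in Theorem 2.*

*Proof* **Separating the error near the origin.** Consider the vector function

$$
\Delta(x)=\bigl((g_n-f)(sx)\bigr)_{s\in G}=(\nu-\Phi)^\vee(x).
$$

A neuron with frequency $w$ and coefficient $T$ contributes to $\nu$ an atom at each point $s'w$, $s'\in G$. Its coefficient there is $(T_{ss'})_s\in\mathcal C$. So $\nu$ has $N$ atoms, counted with repetition, all with coefficients in $\mathcal C$.

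Let $R=\log n$, and define $\Phi_n$ and $v$ by

$$
\check\Phi_n=\check\Phi+\Delta\mathbf 1_{|x|\le R},\qquad
\check v=|x|^{-p/2}\Delta\mathbf 1_{|x|>R}.
$$

By (3) and Cauchy–Schwarz, $\int_{|x|\le R}|x|^m|\Delta|\le CR^{m+(p+d)/2}\varepsilon_n\to0$ for each $m$. Hence $\Phi_n\to\Phi$ uniformly, with all derivatives. Also,

$$
(\nu-\Phi_n)^\vee=|x|^{p/2}\check v,\qquad
A(2\pi)^d\|v\|_2^2\le(1+o(1))\varepsilon_n^2. \tag{10}
$$

**Periodizing a window.** Fix $\eta,\ell\in(0,1)$. Choose a smooth $\chi\ge0$, supported in $[0,(1+\eta)\ell]^d$, with $\sum_{m\in\mathbb Z^d}\chi(w+\ell m)=1$. Put $\chi_z=\chi(\cdot-z)$. Below, $o(1)$ refers to $n\to\infty$ with $\eta$ and $\ell$ fixed, and is uniform in $z$.

For a measure $\xi$, let $P_z\xi$ be the image of $\ell^{-d}\chi_z\xi$ under $w\mapsto w/\ell$ modulo $\mathbb Z^d$. Then

$$
\widehat{P_z\xi}(k)=\ell^{-d}(\chi_z\xi)^\vee(x_k),\qquad x_k=2\pi k/\ell .
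$$

If $\xi$ is a function, $P_z\xi(t)=\sum_m(\chi_z\xi)(\ell t+\ell m)$ is a convex combination of its values. By Jensen's inequality,

$$
\|P_zv\|_2^2\le D(z):=\ell^{-d}\int\chi_z|v|^2,\qquad \int D(z)\,dz=\|v\|_2^2 .
$$

For $k\ne0$, Equation (10) gives

$$
\begin{aligned}
&|x_k|^{-p/2}\bigl(\chi_z(\nu-\Phi_n)\bigr)^\vee(x_k)-(\chi_zv)^\vee(x_k)\\
&\qquad=(2\pi)^{-d}\int_{|y|>R}\check\chi_z(x_k-y)\check v(y)\left[\frac{|y|^{p/2}}{|x_k|^{p/2}}-1\right]dy .
\end{aligned}
$$

The bracket has modulus at most $CR^{-1}(1+|x_k-y|)^{p/2+1}$. For $|x_k-y|\le|y|/2$ this follows from the mean value theorem. Otherwise it follows from $R<|y|<2|x_k-y|$ and $|x_k|\ge1$.

Since $|\check\chi_z|=|\check\chi|$ decays rapidly, Cauchy–Schwarz shows that these differences have $\ell_2$ norm $O(\|v\|_2/R)=o(N^{-\alpha})$ in $k$. Parseval's identity therefore gives

$$
\mathcal E\bigl(P_z(\nu-\Phi_n)\bigr)^{1/2}\le(2\pi/\ell)^{p/2}\sqrt{D(z)}+o(N^{-\alpha}). \tag{11}
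$$

The mass of $P_z(\nu-\Phi_n)$ is $O(\|v\|_2)=o(1)$, again by (10) and Cauchy–Schwarz.

**Making the target constant.** Put $\delta=(1+2\sqrt d\operatorname{Lip}\Phi)\ell$. For large $n$ we have $|P_z\Phi_n-\Phi(z)|\le\delta$. Set $T_z=\Phi(z)$, except in the positive case, where we set $T_z=\Phi(z)+(\delta,\delta)$.

The function $\psi=T_z-P_z\Phi_n$ takes values in $H$. This uses that $g_n$ and $f$ are real and, in the positive case, even. Moreover, $|\psi|\le2\delta$, and each derivative of $\psi$ is bounded uniformly in $n$ and $z$.

Let $M=\lfloor\ell(\eta n)^{1/d}\rfloor$ and $\psi_M=M^{-d}\sum_t\psi(t)\delta_t$, where $t$ runs over the grid of mesh $1/M$ in the torus. This is a rule with at most $|G|M^d\le\eta\ell^dN$ nodes, and

$$
\widehat{\psi_M}(k)-\hat\psi(k)=\sum_{m\ne0}\hat\psi(k+Mm).
$$

For $|k|_\infty\le M/2$, this difference is smaller than every power of $1/M$. For $|k|_\infty>M/2$, the same holds for $\hat\psi(k)$. The sequence $\widehat{\psi_M}$ is $M$-periodic, and its squared norms sum to at most $4\delta^2$ over one period. Summing over the periods gives

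$$
\mathcal E(\psi_M-\psi)^{1/2}\le(C\delta+o(1))M^{-p/2}, \tag{12}
$$

where $C$ is independent of $\eta$ and $\ell$.

Now consider the rule

$$
\sigma_z=P_z\nu+\psi_M=T_z\,dt+P_z(\nu-\Phi_n)+(\psi_M-\psi).
$$

Its mass is $T_z+o(1)$. Let $N(z)$ count the atoms of $\nu$ in $z+[0,(1+\eta)\ell]^d$, and put $\vartheta(z)=\eta+N(z)/(\ell^dN)$. Then $\sigma_z$ has at most $\ell^dN\vartheta(z)$ nodes. Definition (4), continuity of $q$, and estimates (11) and (12) imply

$$
\sqrt{q(T_z)}\,\vartheta(z)^{-\alpha}\le(2\pi)^{p/2}N^\alpha\sqrt{D(z)}+C\delta\eta^{-\alpha}+o(1). \tag{13}
$$

**Adding the windows.** Let $K$ be a ball. By Fubini, $\int_K\vartheta\le(1+\eta)^d+\eta|K|$. By Hölder's inequality,

$$
\int_Kq(T_z)\vartheta(z)^{-2\alpha}dz\ge\left(\int_Kq(T_z)^{\tau/2}dz\right)^{2/\tau}\left(\int_K\vartheta\right)^{-2\alpha}. \tag{14}
$$

Take $L_2(K)$ norms in (13) and apply (14). Let $n\to\infty$, then $\ell\to0$, then $\eta\to0$, and finally let $K$ increase to $\mathbb R^d$. This yields

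$$
\liminf\,(2\pi)^pN^{2\alpha}\|v\|_2^2\ge I^{2/\tau},
$$

which with (10) proves the lower bound.

**The frequencies.** Suppose that the bound is attained. Take a vague subsequential limit of the normalized counting measures of the atoms of $\nu$. Let $U$ be a bounded box whose boundary is null for this limit, and let $b$ be its limiting mass.

In the same iterated limit, $\int_U\vartheta$ is at most $b$ and $\int_{K\setminus U}\vartheta$ is at most $1-b$. Apply (14) on these two sets separately. With $I_U=\int_Uq(\Phi)^{\tau/2}$ we get

$$
I^{1+2\alpha}\ge I_U^{1+2\alpha}b^{-2\alpha}+(I-I_U)^{1+2\alpha}(1-b)^{-2\alpha},
$$

where $0\cdot\infty$ is read as zero. By strict convexity this forces $b=I_U/I$. Thus every subsequential limit is the stated probability measure, and weak convergence follows. ■

*Proof of Theorem 2.* Lemma 3 gives $0<I<\infty$. Lemma 5 gives the upper bound in (5), and shows that nearly optimal networks satisfy the hypothesis of Lemma 6. That lemma gives the lower bound and the frequency distribution. Formula (6) and its positive version follow from Lemma 3. ■

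### 3.4 | Proof for the universal constant

*Proof of Theorem 3.* Let $\Lambda'\subset\mathbb Z^d$ be a sublattice of index $N$. Equal weights on the $N$ points of $(\Lambda')^*/\mathbb Z^d$ give $\hat\sigma=\mathbf 1_{\Lambda'}$. Hence $Q_+\le\zeta_\Lambda(p)$ for $\Lambda=N^{-1/d}\Lambda'$. Such lattices are dense among those of covolume one, and $\zeta_\Lambda(p)$ is continuous in $\Lambda$. This proves the upper bounds.

Let $d=1$, and write $\hat\sigma(k)=\sum_{j\le N}c_jz_j^k$ with $|z_j|=1$ and $\sum c_j=1$. For $0<r<1$ consider

$$
B(z)=\prod_{j=1}^N\frac{z-rz_j}{1-r\bar z_jz}=\sum_{k\ge0}B_kz^k .
$$

Then $|B_0|=r^N$, $\sum_k|B_k|^2=1$, and $\sum_kB_kr^k\hat\sigma(k)=\sum_jc_jB(rz_j)=0$. Cauchy–Schwarz gives

$$
\sum_{k\ge1}r^{2k}|\hat\sigma(k)|^2\ge\frac{r^{2N}}{1-r^{2N}}=\sum_{m\ge1}r^{2Nm}.
$$

Put $r^2=e^{-t}$ and integrate against $t^{p-1}dt$. This yields $\sum_{k\ge1}k^{-p}|\hat\sigma(k)|^2\ge N^{-p}\zeta(p)$. Negative $k$ contribute equally, so $Q\ge2\zeta(p)$.

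Let $d\in\{8,24\}$, and let $\Lambda$ be the corresponding lattice. We use the following result, which is the form in which Reference [17] proves universal optimality. For every $t>0$ there is a real radial Schwartz function $a$ such that

$$
a(x)\le e^{-t|x|^2}\ \ (x\ne0),\qquad \hat a\ge0,\qquad
\hat a(0)-a(0)=\sum_{x\in\Lambda\setminus\{0\}}e^{-t|x|^2},
$$

where $\hat a(y)=\int a(x)e^{-2\pi ix\cdot y}dx$.

Take a rule with nodes $y_j$ and weights $c_j\ge0$ of sum one, and put $L=N^{1/d}$. Poisson summation gives

$$
\sum_ka(k/L)|\hat\sigma(k)|^2
=N\sum_{j,l}c_jc_l\sum_{m\in\mathbb Z^d}\hat a\bigl(L(m+y_l-y_j)\bigr)
\ge N\hat a(0)\sum_jc_j^2\ge\hat a(0).
$$

Removing the term $k=0$, we obtain

$$
\sum_{k\ne0}e^{-t|k/L|^2}|\hat\sigma(k)|^2\ge\sum_{x\in\Lambda\setminus\{0\}}e^{-t|x|^2}.
$$

Integration against $t^{p/2-1}dt$ gives $N^{p/d}\mathcal E(\sigma)\ge\zeta_\Lambda(p)$. ■

## 4 | FUNCTIONS IN $\Gamma$

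### 4.1 | Positive definite functions

For some functions the error has a closed form at every width.

**Corollary 1.** *Let $f$ be real, continuous and positive definite, with $f(0)=1$ and $f(2x)\le f(x)^2$. Suppose that $f$ tends to zero along a line through the origin. Then, for all $n\ge1$,*

$$
E_n^{\cos}(f)=\frac1{1+\sqrt{2n}}. \tag{15}
$$

*If $f$ is even in each variable and the line is a coordinate axis, then $E_n^{\mathrm{Silv}}(f)$ has the same value.*

*Proof* On the given line, the network restricts to a univariate cosine network with $n$ neurons. Lemma 2 with $\gamma=\delta_0$ gives the lower bound.

For the upper bound, draw $w_k$ independently from the Fourier measure of $f$. Set $g(x)=(a/n)\sum_k\cos(w_k\cdot x)$, where $a=\sqrt{2n}/(1+\sqrt{2n})$. Since $a^2/(2n)=(1-a)^2$,

$$
\mathbb E|f(x)-g(x)|^2=(1-a)^2f(x)^2+\frac{a^2}{n}\left(\frac{1+f(2x)}2-f(x)^2\right)\le(1-a)^2 .
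$$

In Silvescu's case, replace $\cos(w_k\cdot x)$ by its average over sign changes, which is $\prod_j\cos(w_{kj}x_j)$. This keeps the mean and does not increase the variance. ■

### 4.2 | Gaussian functions

Formula (15) applies to $f(x)=e^{-x^T\Sigma x/2}$ for every nonzero positive semidefinite $\Sigma$, and to its translates. For diagonal $\Sigma$ it also applies to Silvescu networks. The first test function of Reference [1] is the standard Gaussian in dimension 3, where their bound is $16/n$. The exact value of the quantity they bound is $(1+\sqrt{2n})^{-2}$.

For positive definite $\Sigma$ and a measure satisfying (3), Equation (6) becomes

$$
E_n^{\cos}(f,\mu)^2\sim AQ(2\pi)^{-p}\left(\frac{2\pi}{\tau}\right)^{(d+p)/2}(\det\Sigma)^{(p-d)/(2d)}(2n)^{-p/d}.
$$

The optimal frequencies have limiting distribution $\mathcal N(0,\Sigma/\tau)$. This is wider than the Fourier distribution $\mathcal N(0,\Sigma)$ used in random sampling. For $f(x)=e^{-x^2/2}$ and the standard Cauchy distribution on the line, the squared error is asymptotic to $\sqrt{3\pi}/(16n^2)$.

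### 4.3 | Products and even functions

A Silvescu neuron is a sum of $2^{d-1}$ cosines, so it can save at most that factor in width. The full saving occurs on a large class of functions.

**Corollary 2.** *Let $\mu$ satisfy (3). Let $f$ be a nonzero real Schwartz function that is either a product of real univariate functions or even in each variable. Then*

$$
E_n^{\mathrm{Silv}}(f,\mu)\sim E_{2^{d-1}n}^{\cos}(f,\mu).
$$

*Proof* In both cases $\Phi(w)$ lies in Silvescu's cone $\mathcal C$, and $|\Phi(w)|=|\phi(w)|$. Apply Lemma 3 and Theorem 2. ■

Products also show that the constant $2^{-d}$ in (2) cannot be increased. Let

$$
f(x)=\prod_{j=1}^d\int_1^2\cos(wx_j+Mw^2)\,dw,
$$

so that $f\in C_0$ and $C_f=1$. By van der Corput's lemma, $\int_1^2\cos^2(wt+Mw^2)\,dw=1/2+O(M^{-1/2})$ uniformly in $t$. Sampling frequencies uniformly from $[1,2]^d$ gives $nE_n^{\mathrm{Silv}}(f)^2\le(1/2+O(M^{-1/2}))^d$, and $M$ is arbitrary.

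## 5 | CONCLUSION

The error of a Fourier network can be determined for an individual function. Under the least favorable distribution, a function in $C_0$ has the rate of Reference [1] exactly when its Fourier mass is finite, and stratified sampling is then asymptotically optimal among cosine networks. Under a fixed distribution with power tails, both the error and the distribution of the optimal frequencies obey a limit law.

Several questions remain. For $d\ge2$, the constant $Q$ is characterized by a variational problem but is not evaluated here. In particular, we do not know whether negative weights can improve on the $E_8$ and Leech lattices. For Silvescu's network we have no closed form for $q$ outside $\mathcal C$, and the constant under the least favorable measure is found only for special functions. Theorem 2 does not cover a fixed measure with light tails or bounded support. Finally, the results describe the best networks and do not show that gradient training finds them.
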